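# Trying Harder or Giving Up: Optimal Power Control with Head-of-Line Deadlines under Fluctuating Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends $B$ packets over a wireless link, has $D$ attempts for each, and pays for power, backlog and dropped packets. For constant interference, Master and Bambos proved that at every backlog the optimal power is monotone in the residual deadline: the transmitter either tries harder or gives up as the deadline nears. For fluctuating interference they offered heuristics. We analyze the fluctuating case, assuming that success probabilities are bounded away from 0 and 1. The dichotomy can fail with only two interference states. However, suppose that there are no arrivals and that the best power for a last attempt is a fixed margin away from a tie. Then the expected number of slots in which the dichotomy fails is bounded independently of $B$, of the backlog cost and of the law of the interference. No ergodicity or mixing is required. Policies that obey the dichotomy are optimal up to an additive constant with the same uniformity. We then determine the direction for Markov channels with a unique stationary distribution, allowing Bernoulli arrivals under a stability condition and any backlog cost with bounded increments. Outside a transition range, the direction is the same in every interference state and depends on the transition matrix only through its stationary distribution.

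## 1. Introduction

A streaming transmitter cannot retry a packet forever. When a packet has failed several times and is about to be ejected, the transmitter can raise its power to save the packet, or lower its power because the packet will soon leave anyway. A power control scheme for deadline-constrained traffic has to choose between these responses.

Master and Bambos [1] posed this question in a Markov decision model with head-of-line (HOL) deadlines and a finite-state interference process. When the interference is constant, they showed that exactly these two behaviors occur, and that one explicit sign selects between them. Their scheme for fluctuating channels evaluates that sign at the current interference level.

Two questions remain. The first is whether the dichotomy is a property of optimal control or only of constant channels. With fluctuating interference, a transmitter can time its departures to match the good and bad slots it expects, so there is no evident reason for monotonicity. The second is what determines the direction. This paper addresses both.

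### 1.1 Related Work

The closest work is [1] and its predecessors [2, 3]. Their structural results concern a fixed environment without arrivals, where the Bellman equation reduces to the iteration of a scalar monotone map. That reduction is not available for general Markov interference. In [3] it is conjectured that similar monotonicity holds with arrivals. We know of no later extension of the deadline dichotomy to general Markov interference.

Service rate control without deadlines is studied by George and Harrison [4], and in a modulated environment by Kumar, Lewis and Topaloglu [5]. Their monotonicity results concern the queue length and the environment state. Power adaptation across the rounds of truncated hybrid ARQ is treated in [6], and a threshold structure for age-of-information power control in [7]. These works do not address a response to deadlines that reverses with the backlog.

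Several of our tools are classical. We use Topkis's theorem [8] as in [1], comparison of two systems under the same actions, and contraction of products of stochastic matrices [9]. Martingale properties of marginal values are familiar from revenue management [10], and entropy-like functions have been used to bound the variation of martingales [11]. Bounding regret by counting disagreements with a benchmark is an idea found in [12, 13]. Our contribution is to show that the variation of the marginal cost of a packet controls the violations of deadline monotonicity.

### 1.2 Contributions

Throughout, success probabilities lie in $[\eta,1-\eta]$ for some $\eta>0$.

1. **Boundedly many exceptions on every channel** (Theorem 1). Without arrivals, and with a margin $\gamma$ against ties on the last attempt, the optimal policy obeys the dichotomy exactly in all but a bounded expected number of slots. Some policy obeys it everywhere and has bounded excess cost, measured in units of the drop cost. Both bounds depend only on $D$, $\eta$ and $\gamma$.
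2. **A bound that is also uniform in the deadline** (Theorem 2). Without arrivals, and with ties allowed, the index that determines the optimal power is close to one that is monotone in the deadline. The total expected deviation along the optimal trajectory is $O(\eta^{-6}\log(1+B))$ drop costs.
3. **The direction** (Theorem 3). Suppose that the channel has a unique stationary distribution and the backlog cost has bounded increments. Outside a transition range, the direction is given by the stationary average of the criterion in [1]. Bernoulli arrivals that satisfy a stability condition add one explicit term.

### 1.3 Extended Model Applications

Theorems 1 and 2 do not restrict the transition matrix or its size, and without arrivals the transmission ends within $BD$ slots. They therefore apply to every exogenous interference process with finitely many levels, since its history can serve as the state. This includes non-Markov and non-stationary channels. It also includes a transmitter that has finite-valued forecasts or knows the whole future interference sequence. The results apply equally to the computing model in [1], where tasks time out while resource congestion fluctuates.

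### 1.4 Paper Outline

Section 2 gives the model and Section 3 an example in which the dichotomy fails. Section 4 proves the theorems. Section 5 draws consequences for power control design, and Section 6 concludes.

## 2. System Model and Optimal Control

### 2.1 Fluctuating Wireless Channel

The interference state $i_t\in\{1,\dots,I\}$ is a Markov chain with transition matrix $P$, unaffected by the transmitter. The transmitter observes $i_t$ and chooses a power $p$ from a finite set $\mathcal P$. The attempt succeeds with probability $s(p,i_t)$, using fresh randomness in each slot. The function $s(\cdot,i)$ is non-decreasing. We assume that for some $\eta\in(0,1/2]$,
$$\eta\le s(p,i)\le 1-\eta\qquad\text{for all }p,i .$$
This holds for $s=p/(p+i)$ and $s=1-e^{-p/i}$ with finitely many positive powers and interference levels.

### 2.2 System Dynamics and Costs

Let $b$ be the backlog and $d\in\{1,\dots,D\}$ the number of attempts left for the HOL packet, where $D\ge2$. Each slot costs $C_b(b)+C_p(p)$. Both functions are non-negative and non-decreasing.

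A success removes the HOL packet. A failure with $d>1$ lowers $d$ by one. A failure with $d=1$ removes the packet at an extra cost $C_d>0$. Each new HOL packet starts with $d=D$. By moving a constant from $C_p$ to $C_b$, we assume that $C_p(\min\mathcal P)=0$.

At the end of each slot, a packet arrives with probability $a$, independently of everything else. The process stops at the first slot that begins with an empty buffer. The case $a=0$, with at most $B$ initial packets, is the model of [1]. The case $a>0$ corresponds to the arrivals in its detailed simulation.

We put
$$h=\sup_{b\ge1}\big(C_b(b+1)-C_b(b)\big),\qquad r=\frac{\eta}{1-(1-\eta)^D},$$
and assume that $h<\infty$ and $a<r$. Here $r$ is the departure rate when every attempt succeeds with probability $\eta$, and $\max\{\eta,1/D\}\le r\le 2/3$. When $a=0$ these assumptions are no restriction, since $C_b$ may be taken constant above $B$.

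### 2.3 Optimal Control Formulation

Let $\mathcal J(b,d,i)$ be the least expected total cost from state $(b,d,i)$. Costs are non-negative and $\mathcal P$ is finite. Hence $\mathcal J$ satisfies the Bellman equation, and a policy that attains its minima is optimal [14, Section 7.3]. As in [1], $\mu(b,d,i)$ denotes the smallest optimal power.

We record one consequence of stability. Let $L=1/(r-a)$, and consider the workload
$$b-1+r\,\frac{1-(1-\eta)^d}{\eta},$$
defined as zero for an empty buffer. It equals $b$ when $d=D$. Under any rule whose success probabilities are at least $\eta$, it changes by at most one per slot and has drift at most $-1/L$. The time needed to lower the backlog by one therefore has mean at most $L$. By Azuma's inequality it has geometric tails, with constants depending only on $L$. In particular, $\mathcal J$ is finite and grows at most quadratically in $b$.

**Definition 1.** A pair $(b,i)$ is *regular* if $d\mapsto\mu(b,d,i)$ is non-increasing (the transmitter *tries harder*) or non-decreasing (it *gives up*). A slot is *exceptional* if its pair $(b_t,i_t)$ is not regular. A stationary policy is *deadline-monotone* if it is monotone in $d$ at every pair $(b,i)$.

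## 3. An Illustrative Case

Let the interference alternate deterministically between the levels 1 and 2. Take
$$a=0,\quad D=3,\quad \mathcal P=\{1,2\},\quad s(p,i)=\frac p{p+i},\quad C_p(p)=10p,\quad C_b(1)=15,\quad C_d=54 .$$
At either level, the higher power costs 10 more and adds $1/6$ to the success probability. With one packet left, it is used exactly when the cost that follows a failure exceeds 60. Direct calculation gives
$$\mathcal J(1,1,1)=52,\qquad \mathcal J(1,1,2)=61,\qquad \mathcal J(1,2,2)=59\tfrac23 .$$
At interference level 1 we obtain the following.

| Attempts left | 3 | 2 | 1 |
|---|---|---|---|
| Cost after a failure | $59\frac23$ | 61 | 54 |
| Optimal power | 1 | 2 | 1 |

The transmitter first tries harder and then gives up. All comparisons are strict, so the example persists for nearby transition matrices with positive entries. A theorem for general channels must therefore allow exceptions.

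## 4. Theoretical Results

Informally, the argument has three steps.

- The response to the deadline is governed by whether one more packet costs more or less than $C_d$.
- Along the optimal trajectory, this marginal cost is nearly a bounded martingale, so it cannot fluctuate often.
- On a channel that forgets its initial state, the marginal cost is nearly independent of $i$, and an exact averaging identity locates it relative to $C_d$.

### 4.1 Reformulating the Bellman Equation

**Definition 2.** Let
$$\psi_i(w)=\max_{p\in\mathcal P}\{s(p,i)w-C_p(p)\},\qquad f_b(i)=C_b(b)-\psi_i(C_d),$$
and let $g_i(w)$ be the smallest maximizer in $\psi_i(w)$.

Identify $(b,d)$ with the *position* $x=(b-1)D+d$, and the empty buffer with $x=0$. Put $b(x)=\lceil x/D\rceil$ and $x^\circ=(b(x)-1)D$. For a function $\Phi$, write
$$\mathcal A\Phi(x,i)=\sum_jP_{ij}\big[(1-a)\Phi(x,j)+a\,\Phi(x+D,j)\big].$$
Define $H(x,i)=\mathcal J(b,d,i)-bC_d$, with $H(0,i)=0$, and let $G=\mathcal AH$. Finally, set
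$$\delta(x,i)=H(x,i)-H(x-1,i),\qquad \Lambda(x,i)=H(x,i)-H(x-D,i),$$
$$\sigma(b,k,i)=G((b-1)D+k,i)-G((b-1)D,i)\qquad(0\le k\le D).$$

For $I=1$ and $a=0$, the quantities $\delta$ and $\sigma$ are those of [1], where the sign of $f_b$ gives the direction. Note that $0\le\psi_i(C_d)\le C_d$. The function $s(p,i)w-C_p(p)$ has increasing differences in $(p,w)$, so $g_i$ is non-decreasing [8].

A success moves $x$ to $x^\circ$, and a failure moves it to $x-1$. Both maps preserve order and commute with adding $D$. Thus two positions at distance at most $D$ keep their order, and stay within distance $D$, when they receive the same outcomes.

**Proposition 1.** *For $x=(b-1)D+d\ge1$,*
$$H(x,i)=C_b(b)+aC_d+\min_{p\in\mathcal P}\Big\{C_p(p)-s(p,i)C_d+s(p,i)G(x^\circ,i)+(1-s(p,i))G(x-1,i)\Big\}.\tag{1}$$
*Consequently,*
$$\mu(b,d,i)=g_i\big(C_d+\sigma(b,d-1,i)\big).\tag{2}$$

*Proof.* Subtract $bC_d$ from the Bellman equation. A success lowers the backlog and contributes $-C_d$. A drop also lowers the backlog, but its cost cancels that contribution. An arrival contributes $C_d$. This gives (1). Collecting the terms that depend on $p$ gives (2). ∎

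By (2), a pair $(b,i)$ is regular whenever $\sigma(b,k,i)$ is monotone in $k\in\{0,\dots,D-1\}$. Monotonicity of $\sigma$ will always refer to this range.

**Proposition 2.** *For positions $x,x'\ge1$ and an interference state $i$, put*
$$\Gamma(s)=C_b(b(x'))-C_b(b(x))+s\big[G(x'^\circ,i)-G(x^\circ,i)\big]+(1-s)\big[G(x'-1,i)-G(x-1,i)\big].$$
*Then*
$$H(x',i)-H(x,i)\le\Gamma\big(s(\mu(x,i),i)\big),\tag{3}$$
*and for some $\tilde s=\tilde s(x,x',i)\in[\eta,1-\eta]$,*
$$H(x',i)-H(x,i)=\Gamma(\tilde s).\tag{4}$$

*Proof.* Use the power $\mu(x,i)$ in equation (1) for $x'$ to obtain (3). Using $\mu(x',i)$ at $x$ gives the reverse inequality at $s(\mu(x',i),i)$. Since $\Gamma$ is affine, (4) follows. ∎

Iterating (4) writes a difference of values as an expectation over two positions that receive the same outcomes and arrivals. We call this process the *auxiliary chain*. Its interference has transition matrix $P$, and its success probabilities lie in $[\eta,1-\eta]$.

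Write $b^+=b$ if $a=0$, and $b^+=b+D-1$ if $a>0$.

**Proposition 3.** *For $x=(b-1)D+d\ge2$ there is $\tilde s\in[\eta,1-\eta]$ such that*
$$\delta(x,i)=(1-\tilde s)\,\mathcal A\delta(x-1,i)+\mathbb I_{\{d=1\}}\Big[C_b(b)-C_b(b-1)+\tilde s\,\mathcal A\Lambda(x-1,i)\Big].\tag{5}$$
*For $1\le k\le D-1$, the increment $\sigma(b,k,i)-\sigma(b,k-1,i)$ is a linear combination of the numbers $\delta(b',1,j)$ with $b\le b'\le b^+$. The coefficients are non-negative and not all zero.*

*Proof.* Apply (4) to $x-1$ and $x$. A success merges these positions unless $d=1$, in which case it leaves them at distance $D$. This proves (5). The increment equals $\mathcal A\delta((b-1)D+k,i)$, and the second claim follows by applying (5) $k-1$ times. ∎

This explains Section 3. Suppose that $a=0$ and the interference follows a deterministic path $i_1,i_2,\dots$. Since $\delta(1,1,j)=f_1(j)$, the $k$th increment of $\sigma(1,\cdot,i_1)$ has the sign of $f_1(i_{k+1})$. Every pattern of rises and falls of $\sigma$ is therefore possible.

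### 4.2 Arbitrary Interference

In this subsection $a=0$ and $P$ is arbitrary. We first dispose of large backlog costs.

**Proposition 4.** *If $C_b(b)\ge C_d/\eta$, then $\sigma(b,\cdot,i)$ is non-decreasing for every $i$.*

*Proof.* For $0\le x\le x'\le x+D$, iterate (4) until the smaller position reaches zero. The backlog cost differences are non-negative, and the final difference is at least $-C_d$ because $\mathcal J\ge0$. Hence $\delta\ge-C_d$.

For the positions $(b'-1)D$ and $b'D$, the cost differences sum to at least $C_b(b')-C_b(1)$. The final difference is $H(D,\cdot)\ge C_b(1)-C_d$. Hence $\Lambda(b'D,\cdot)\ge C_b(b')-C_d$ for every $b'\ge1$.

For $b\ge2$, equation (5) now gives
$$\delta(b,1,i)\ge C_b(b)-(1-\tilde s)C_b(b-1)-C_d\ge\eta C_b(b)-C_d\ge0 .$$
For $b=1$ we have $\delta(1,1,i)=f_1(i)\ge0$. Apply Proposition 3. ∎

The backlog never rises, and the policy at backlog $b$ does not depend on costs above $b$. In counting exceptions we may therefore delete the backlogs covered by Proposition 4. If any remain, we extend $C_b$ by a constant above the largest one. **For the rest of this subsection, $C_b\le C_d/\eta$.**

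It is convenient to let the process continue after the buffer empties. Define
$$c(b,i)=C_b(b)\quad(b\ge1),\qquad c(b,i)=\psi_i(C_d)\quad(b\le0),$$
and set $H(x,i)=0$ for $x\le0$. With $c$ in place of $C_b$, equation (1) holds at every integer position, and so do (2)–(5). Put
$$\kappa(b)=\max_i\max_{b'=b\pm1}|c(b',i)-c(b,i)|,\qquad M=4C_d/\eta^2 .$$
Then $\sum_b\kappa(b)\le4C_d/\eta$. Both the optimal process and the auxiliary chain spend at most $1/\eta$ slots at each backlog in expectation. Writing $\kappa_t=\kappa(b_t)$, we obtain
$$\mathbb E\sum_t\kappa_t\le M,\qquad |H(x',i)-H(x,i)|\le M\quad\text{if }|x-x'|\le D.\tag{6}$$
The second bound follows from the first by iterating (4) until both positions are non-positive. It also holds for $G$.

Run the optimal policy from any initial state. Let $X_t$ be the position at the start of slot $t\ge1$, and let $\mathcal F_t$ contain the history through the outcome of slot $t$. Define
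$$U_t=G(X_{t+1},i_t)-G(X_{t+1}-D,i_t),\qquad V_t=G(X_{t+1}+D,i_t)-G(X_{t+1},i_t),$$
with $U_0=\Lambda(X_1,i_1)$ and $V_0=\Lambda(X_1+D,i_1)$. These are the saving from one packet fewer and the cost of one packet more, each measured relative to $C_d$.

Both processes are bounded by $M$ and vanish after a bounded number of slots. Inequality (3) with $x'=x\mp D$ gives, for $Z=U$ and for $Z=-V$,
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+\mathbb E[\kappa_{t+1}\mid\mathcal F_t]\qquad(t\ge0).\tag{7}$$

For a random sequence $(\xi_t)$, write $\|\xi_t\|^2=\mathbb E\sum_{t\ge1}\xi_t^2$. We will use the following observation repeatedly. Given the past and the entire interference path, any prescribed sequence of $n$ further outcomes has probability at least $\eta^n$.

**Proposition 5.** *Let $0<\varepsilon\le1$ and $\ell=\ln(1+1/\varepsilon)$. Define*
$$\chi(z)=\operatorname{sgn}(z)\big(\sqrt{|z|+\varepsilon M}-\sqrt{\varepsilon M}\big),\qquad u_t=\chi(U_t),\quad v_t=\chi(V_t),\quad \mathcal E=24M\ell .$$
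*Then*
$$\|u_t-u_{t-1}\|^2\le\mathcal E,\qquad\|v_t-v_{t-1}\|^2\le\mathcal E,\qquad\|u_{t-1}-v_{t-1}\|\le6\eta^{-3/2}\sqrt{\mathcal E}.\tag{8}$$
*In particular,*
$$\|V_t-V_{t-1}\|\le12M,\qquad\|U_t-V_t\|\le72\eta^{-3/2}M.\tag{9}$$

*Proof.* Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(z)=1/(|z|+\varepsilon M)$. Then $\phi\ge0$, and $|\phi'|\le\ell$ on $[-M,M]$.

Given $y$ and $z$, put $m=\max\{|y|,|z|\}+\varepsilon M$. If $y$ and $z$ have the same sign, then $|\chi(z)-\chi(y)|\le|z-y|/\sqrt m$. Otherwise the left side is at most $2\max\{|\chi(y)|,|\chi(z)|\}\le2|z-y|/\sqrt m$. Since $\phi''\ge1/m$ between $y$ and $z$,
$$(\chi(z)-\chi(y))^2\le8\big[\phi(z)-\phi(y)-\phi'(y)(z-y)\big].\tag{10}$$

Let $Z$ be $U$ or $-V$, and put $\beta_t=\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]$. By (6) and (7), $\mathbb E\sum\beta_t^+\le M$. Also $\mathbb E\sum\beta_t=-Z_0$, so $\mathbb E\sum|\beta_t|\le3M$. Summing (10) along $Z$ gives
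$$\|\chi(Z_t)-\chi(Z_{t-1})\|^2\le8\Big[-\phi(Z_0)-\mathbb E\sum_t\phi'(Z_t)\beta_t\Big]\le24M\ell .$$
As $\chi$ is odd, the first two bounds in (8) follow.

For the third, consider
$$z_t=G(X_t^\circ-D,i_{t+2})-G(X_t^\circ-2D,i_{t+2}).$$
If slots $t,t+1,t+2$ all succeed, then $V_{t+2}=z_t$. If their outcomes are success, failure, success, then $U_{t+2}=z_t$, because $D\ge2$. Each pattern has conditional probability at least $\eta^3$. Hence
$$\|\chi(z_t)-v_{t-1}\|\le\eta^{-3/2}\|v_{t+2}-v_{t-1}\|\le3\eta^{-3/2}\sqrt{\mathcal E},$$
and the same holds with $u$ in place of $v$. The triangle inequality completes (8).

For (9), take $\varepsilon=1$. Then $\chi'\ge1/\sqrt{8M}$ on $[-M,M]$, and $8M\mathcal E\le(12M)^2$. ∎

We say that the model has *margin* $\gamma\in(0,1)$ if every $g_i$ is constant on $[(1-\gamma)C_d,(1+\gamma)C_d]$. This condition does not involve $P$, $B$ or $C_b$. For a given power cost and finitely many interference levels, some margin exists for all but finitely many values of $C_d$.

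**Theorem 1.** *Suppose that $a=0$ and the model has margin $\gamma$. There are constants $N$ and $N'$, depending only on $D$, $\eta$ and $\gamma$, such that the following hold for every $I$, $P$, $B$ and $C_b$.*

*(i) From every initial state, the optimal policy has at most $N$ exceptional slots in expectation.*

*(ii) Some deadline-monotone policy has expected cost at most $\mathcal J(b,d,i)+N'C_d$ from every state $(b,d,i)$.*

*Proof.* (i) Put $\zeta=\gamma C_d\eta^D/(2D)$, and let $R\ge D$ be the least integer with $(1-\eta)^RM\le\zeta/2$. Both $R$ and $M/\zeta$ depend only on $D,\eta,\gamma$. Define
$$O_t=\sum_{j=1}^R\big(\kappa_{t+j}+|U_{t+j}-V_{t-1}|+|V_{t+j}-V_{t-1}|\big).$$
We have $\|\kappa_t\|\le M$ by (6). Together with (9), this gives
$$\|O_t\|\le R\big[M+72\eta^{-3/2}M+24(R+1)M\big]\le50R^2\eta^{-3/2}M.\tag{11}$$

Fix a slot $t$ with state $(b,d,i)$, and let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$ and $i_t$. For $1\le k\le D-1$, put $y=(b-1)D+k$ and
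$$\Delta_k=\sigma(b,k,i)-\sigma(b,k-1,i)=G(y,i)-G(y-1,i).$$
Expand $\Delta_k$ by applying (5) $R$ times. At step $j$ the two positions are $y-j+1$ and $y-j$, so the bracket in (5) appears exactly when $j\equiv k\pmod D$. Let $\tilde s_j$ be the success probability at that step, and put $q_j=\prod_{l<j}(1-\tilde s_l)$. Then
$$\Big|\Delta_k-\mathbb E_t\sum_{j\le R,\ j\equiv k}q_j(c_j+\tilde s_jz_j)\Big|\le(1-\eta)^RM\le\zeta/2,\tag{12}$$
where
$$c_j=c(b(y-j)+1,i_{t+j})-c(b(y-j),i_{t+j}),\qquad z_j=G(y-j,i_{t+j})-G(y-j-D,i_{t+j}).$$

We next relate these terms to the optimal trajectory. Suppose that it fails in slots $t,\dots,t+j-1$ and succeeds in slot $t+j$. Then $X_{t+j}=(y-j)+(d-k)$, and $y-j$ is a multiple of $D$.

- If $d>k$, the success leads to $y-j$, and $z_j=U_{t+j}$.
- If $d\le k$, the success leads to $y-j-D$, and $z_j=V_{t+j}$.

In both cases $|c_j|\le\kappa_{t+j}$. The numbers $c_j$ and $z_j$ are determined by $X_t$ and the interference path, and this outcome pattern has conditional probability at least $\eta^{R+1}$. Therefore (12) yields
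$$|\Delta_k-m_kV_{t-1}|\le\zeta/2+\eta^{-R-1}\mathbb E_tO_t,\qquad m_k=\mathbb E_t\sum_{j\le R,\ j\equiv k}q_j\tilde s_j\in[\eta^D,1].\tag{13}$$
The lower bound on $m_k$ comes from the term $j=k$.

Suppose that $\mathbb E_tO_t\le\zeta\eta^{R+1}/2$, so that the error in (13) is at most $\zeta$ for every $k$. If $\eta^D|V_{t-1}|\ge\zeta$, the increments $\Delta_k$ are all non-negative or all non-positive, and $(b,i)$ is regular. Otherwise,
$$|\sigma(b,k,i)|\le D(\zeta\eta^{-D}+\zeta)\le\gamma C_d\qquad(0\le k\le D-1).$$
In that case the margin makes $\mu(b,\cdot,i)$ constant, and $(b,i)$ is again regular.

An exceptional slot thus has $\mathbb E_tO_t>\zeta\eta^{R+1}/2$. By the inequalities of Markov and Jensen, together with (11), the expected number of such slots is at most
$$\frac{4\|O_t\|^2}{\zeta^2\eta^{2R+2}}\le N:=\Big(\frac{100R^2M}{\zeta}\Big)^2\eta^{-2R-5}.$$

(ii) Let $\hat\mu$ agree with $\mu$ at regular pairs and use $g_i(C_d)$, for every $d$, at the other pairs. This policy is deadline-monotone. We must count its own visits to irregular pairs.

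Put $n=\lceil2N\rceil$. From any state, $\mu$ makes at most $n$ such visits with probability at least $1/2$. Each path with at most $n$ visits has probability under $\hat\mu$ at least $\eta^n$ times its probability under $\mu$. So, from any state, $\hat\mu$ makes at most $n$ visits with probability at least $\eta^n/2$.

By the strong Markov property, $\hat\mu$ makes more than $jn$ visits with probability at most $(1-\eta^n/2)^j$. Its expected number of visits is at most $2n\eta^{-n}$.

The excess cost of a policy is the expected sum of the amounts by which its actions miss the minimum in (1). The power $g_i(C_d)$ misses it by at most $|\sigma(b,d-1,i)|\le M$. Hence $N'=8n\eta^{-n-2}$ suffices. ∎

Every packet is dropped with probability at least $\eta^D$, so $\mathcal J(B,D,i)\ge B\eta^DC_d$. The relative loss in part (ii) is therefore $O(1/B)$, uniformly over channels with the given $\eta$ and $\gamma$. Uniform asymptotic optimality also holds with ties.

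**Corollary 1.** *Let $a=0$ and fix $D$ and $\eta$. From $(B,D,i)$, the ratio of the best deadline-monotone cost to the optimal cost tends to one as $B\to\infty$, uniformly over all channels and costs.*

*Proof.* Fix $\gamma\in(0,1)$. In state $i$, add $\gamma C_d$ to the cost of every power other than $g_i(C_d)$. This leaves $\psi_i(C_d)$ unchanged and creates margin $\gamma$. The preceding proofs use only that power costs are non-negative and that $0\le\psi_i(C_d)\le C_d$, so they apply to the modified model.

The modification raises the expected cost of any policy by an amount between zero and $\gamma C_dB/\eta$. Some deadline-monotone policy thus has excess cost at most $(\gamma B/\eta+N')C_d$ in the original model. Divide by $B\eta^DC_d$, let $B\to\infty$, and then let $\gamma\to0$. ∎

The constants in Theorem 1 grow very quickly with $D$. If we measure the size of the violations instead of counting them, the dependence on $D$ and $\gamma$ disappears.

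**Theorem 2.** *Let $a=0$. There is a function $\tilde\sigma(b,k,i)$, monotone in $k\in\{0,\dots,D-1\}$ for each $(b,i)$, such that along the optimal trajectory from any state with at most $B$ packets,*
$$\mathbb E\sum_{t:\,b_t\ge1}\big|\tilde\sigma(b_t,d_t-1,i_t)-\sigma(b_t,d_t-1,i_t)\big|\le10^4\,\eta^{-6}C_d\ln(1+B).$$

*Proof.* At the backlogs covered by Proposition 4, take $\tilde\sigma=\sigma$. At the others, set
$$\tilde\sigma(b,k,i)=\begin{cases}\max_{0\le k'\le k}\sigma(b,k',i),&\sigma(b,D,i)\ge0,\\[2pt] \max_{k\le k'\le D-1}\sigma(b,k',i),&\sigma(b,D,i)<0.\end{cases}$$
Let $e_t$ be the summand in the theorem, with $e_t=0$ once the buffer is empty. Use Proposition 5 with $\varepsilon=1/B$, and put $R=\lceil\eta^{-1}\ln B\rceil\le2\ell/\eta$. Then $(1-\eta)^R\le\varepsilon$.

By (7) and Jensen's inequality,
$$A_t=U_t^-+\sum_{l=1}^t\kappa_l,\qquad A_t'=V_t^++\sum_{l=1}^t\kappa_l$$
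are submartingales. Each has total expected increase at most $M$. Thus
$$\rho_t=\mathbb E[A_{t+R}-A_t+A'_{t+R}-A'_t\mid\mathcal F_t]\ge0\quad\text{satisfies}\quad\mathbb E\sum_t\rho_t\le2RM .$$

Take a position $y$ with $X_{t+1}-D\le y\le X_{t+1}$, and let it receive the outcomes of the optimal trajectory from slot $t+1$ onward. Iterate (3) until the first success, or for $R$ slots if no success comes sooner.

After a success both positions are multiples of $D$, so the remaining difference of values is zero or the current value of $-U$. The probability of no success is at most $\varepsilon$, and the remaining difference is then at most $M$. Optional stopping for $A$ gives
$$G(y,i_t)-G(X_{t+1},i_t)\le U_t^-+\rho_t+\varepsilon M.\tag{14}$$
For $X_{t+1}\le y\le X_{t+1}+D$, the same argument with $A'$ gives (14) with $V_t^+$ in place of $U_t^-$.

Put $v_t^\circ=\chi(\sigma(b_t,D,i_t))$. This is the value that $v_t$ takes if slot $t$ succeeds, so $\|v_t^\circ-v_{t-1}\|^2\le\mathcal E/\eta$. From (8) and $\eta\le1/2$,
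$$\|v_t-v_t^\circ\|\le\eta^{-3/2}\sqrt{\mathcal E},\qquad\|u_t-v_t^\circ\|\le7\eta^{-3/2}\sqrt{\mathcal E}.$$

The inequality $|z|\le2\chi(z)^2+\varepsilon M$ holds for all $z$. If $v_t^\circ\ge0$, it gives $U_t^-\le2(u_t-v_t^\circ)^2+\varepsilon M$. If $v_t^\circ<0$, it gives $V_t^+\le2(v_t-v_t^\circ)^2+\varepsilon M$.

When slot $t$ fails, $X_{t+1}=(b_t-1)D+d_t-1$. On that event, (14) and the definition of $\tilde\sigma$ imply
$$e_t\le2\varepsilon M+\rho_t+2(u_t-v_t^\circ)^2+2(v_t-v_t^\circ)^2 .$$
The value $e_t$ is determined before the outcome, and a failure has probability at least $\eta$. Hence
$$\mathbb E\sum_t(e_t-2\varepsilon M)^+\le\eta^{-1}\big(2RM+100\eta^{-3}\mathcal E\big)\le2401\,\eta^{-4}M\ell .$$
The expected number of slots with a non-empty buffer is at most $B/\eta$. Restoring the terms $2\varepsilon M$ adds at most $2M/\eta\le\eta^{-4}M\ell$. Substituting $M=4C_d/\eta^2$ and $\ell=\ln(1+B)$ completes the proof. ∎

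### 4.3 The Direction of the Response

We now return to the original backlog cost and allow arrivals. Suppose that $P$ has a unique stationary distribution $\pi$. Periodic chains are permitted. A bar denotes an average over $i$ under $\pi$. Define
$$F(b)=\sum_i\pi_if_b(i)+aC_d=C_b(b)+aC_d-\sum_i\pi_i\max_{p\in\mathcal P}\{s(p,i)C_d-C_p(p)\},$$
and put $\lambda_b(i)=\Lambda(bD,i)$.

**Proposition 6.** *For every $b\ge1$,*
$$\bar\delta(b,1)=F(b)+a\bar\lambda_b.\tag{15}$$

*Proof.* At $d=1$, equation (1) reads $H(x,i)=f_b(i)+aC_d+G(x-1,i)$. Since $\pi P=\pi$, we have $\bar G(x-1)=\bar H(x-1)+a\bar\lambda_b$. Average over $i$ and subtract $\bar H(x-1)$. ∎

**Theorem 3.** *Suppose that $P$ has a unique stationary distribution, $a<r$ and $h<\infty$. There are constants $K_0<\infty$ and $\theta\in(0,1)$, depending only on $P$, $\eta$ and an upper bound on $L$, with the following property. Put*
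$$E_b=h+(C_b(1)+C_d)\,\theta^b .$$

*(i) If $F(b)>K_0E_b$, then for every $i$, $\sigma(b,\cdot,i)$ is strictly increasing and $\mu(b,\cdot,i)$ is non-decreasing. The transmitter gives up.*

*(ii) If $F(b^+)<-K_0E_b$, then for every $i$, $\sigma(b,\cdot,i)$ is strictly decreasing and $\mu(b,\cdot,i)$ is non-increasing. The transmitter tries harder.*

*When $a=0$, the constants depend only on $P$ and $\eta$.*

*Proof.* The letter $K$ denotes constants with the stated dependence, which may change from line to line. The last assertion will follow because $L\le1/\eta$ when $a=0$.

Let $C_0=C_b(1)+C_d$. The minimum-power policy and the tail bound of Section 2.3 give
$$|H(x,i)|\le K(C_0+h)\qquad(0\le x\le D).\tag{16}$$

*Step 1: the marginal cost is nearly independent of $i$.* For $x>D$, iterate (4) for the positions $x-D$ and $x$. Stop when the larger position first reaches a backlog $m$ with $1\le m<b(x)$. It is then at $mD$.

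Each slot contributes a cost difference in $[0,h]$, and the expected duration is at most $(b(x)-m)L$. Stopping is justified by the geometric tails of this duration and the quadratic growth of $H$. Hence
$$\min_j\lambda_m(j)\le\Lambda(x,i)\le\max_j\lambda_m(j)+hL\,(b(x)-m).\tag{17}$$
In particular, $\lambda_b=Q_b\lambda_{b-1}+w_b$ for $b\ge2$, where $Q_b$ is a stochastic matrix and $0\le w_b\le hL$.

The backlog falls after an immediate success, or after a failure followed by a success, provided that nothing arrives. Since $1-a\ge1/3$,
$$Q_b\ge(\eta/3)^2(P+P^2)\quad\text{entrywise}.$$
Uniqueness of $\pi$ means that some state is reachable from every state. Therefore $(P+P^2)^I=P^I(\mathrm{Id}+P)^I$ has a positive column. Every product of $I$ of the matrices $Q_b$ then has a column bounded below by a fixed $\alpha>0$. Such a product contracts $\operatorname{osc}=\max-\min$ by the factor $1-\alpha$.

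Choose $\theta<1$ with $\theta\ge(1-\alpha)^{1/I}$ and $\theta\ge1-\eta/2$. By (16),
$$\operatorname{osc}\lambda_m\le KE_m\qquad(m\ge1).$$

Now fix $b\ge2$ and put $\xi=\bar\lambda_b$. Apply (17) to both $\Lambda(x,i)$ and $\lambda_b$, with $m=\max\{1,\min\{b,b(x)\}-1\}$. (For $x=D$, (17) holds trivially with $m=1$.) This gives
$$|\Lambda(x,i)-\xi|\le KE_b\,\theta^{-|b(x)-b|}\qquad(x\ge D).\tag{18}$$

*Step 2: the differences $\delta$ follow $\xi$.* Let $b'\ge b$. Expand $\delta(b',1,i)$ by repeated use of (5), stopping if position 1 is reached. After $t$ steps, the accumulated weight is at most $(1-\eta)^t$ and the backlog is within $t$ of $b'$. The remainder tends to zero because $\delta$ has polynomial growth.

Replace each occurrence of $\Lambda$ in the expansion by $\xi$. The total coefficient of $\xi$ is at most one. It is at least $\eta$, by the first step of the expansion.

By (18), the replacement errors and the backlog cost differences sum to at most
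$$\sum_{t\ge0}(1-\eta)^t\big[h+KE_b\theta^{-(b'-b+t+1)}\big]\le KE_b\theta^{-(b'-b)}.$$
Reaching position 1 takes at least $b-1$ steps. By (16), its contribution is at most $(1-\eta)^{b-1}K(C_0+h)\le KE_b$ in absolute value. Thus there are numbers $m(b',i)\in[\eta,1]$ such that
$$|\delta(b',1,i)-m(b',i)\,\xi|\le KE_b\,\theta^{-(b'-b)}.\tag{19}$$

*Step 3: $\xi$ follows $F(b)$.* Let $\omega=1$ if $\xi\ge0$, and $\omega=-1$ otherwise. For $d\ge2$, equation (5) gives
$$(\omega\delta(x,i))^+\le(1-\eta)\,\mathcal A[(\omega\delta)^+](x-1,i).$$
Iterate this inequality and average over $\pi$. The result, valid for $1\le d\le D$, is
$$\omega\bar\delta(b,d)\le(1-\eta)^{d-1}\max_{b\le b'<b+d}\ \sum_i\pi_i\big(\omega\delta(b',1,i)\big)^+ .$$

For these $b'$, (19) shows that removing the positive part changes the sum by at most $KE_b\theta^{-d}$. By (15) and (18), replacing $\bar\delta(b',1)$ with $\bar\delta(b,1)$ changes it by at most a further $KE_b\theta^{-d}$.

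Now sum over $d$, using $\xi=\sum_{d=1}^D\bar\delta(b,d)$ and $\sum_{d=1}^D(1-\eta)^{d-1}=1/r$. We obtain $r|\xi|\le\omega\bar\delta(b,1)+KE_b$. By (15),
$$\omega F(b)\ge(r-a)|\xi|-KE_b\ge-KE_b.\tag{20}$$
Equations (15) and (19) also give
$$|F(b)|\le|\xi|+KE_b.\tag{21}$$

*Step 4: conclusion.* Suppose that $|F(b)|>K_0E_b$ with $K_0$ sufficiently large. By (20), $\omega$ is the sign of $F(b)$. By (19) and (21),
$$\omega\,\delta(b,1,i)\ge\eta\big(|F(b)|-KE_b\big)-KE_b>0\qquad\text{for every }i.$$
Since $|F(1)|\le C_0$, taking $K_0\ge1/\theta$ ensures that $|F(b)|>K_0E_b$ never holds at $b=1$.

Finally, $F$ is non-decreasing and $E_b$ is non-increasing in $b$. Under hypothesis (i), all $\delta(b',1,j)$ with $b\le b'\le b^+$ are therefore positive. Under (ii), they are all negative. Proposition 3 and equation (2) complete the proof. ∎

The dependence of the constants on $P$ cannot be removed. If $a=0$ and $P$ is the identity, then $\delta(b,1,i)=f_b(i)$. For fixed $b$, the strict signs of the increments of $\sigma$ persist for irreducible matrices close to the identity, whatever their stationary distributions. The average criterion takes over when the backlog cost changes little during the time the channel needs to forget its state.

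## 5. Consequences for Power Control Design

Consider an affine backlog cost $C_b(b)=c_0+hb$. Then $F(b)=h(b-b^*)$, where
$$b^*=\frac1h\Big(\sum_i\pi_i\psi_i(C_d)-aC_d-c_0\Big).$$

**Corollary 2.** *Under the assumptions of Theorem 3, suppose that $b^*>0$, and let $h\downarrow0$ with the other parameters fixed. Apart from a bounded number of backlogs, the optimal transmitter tries harder in every interference state when $b<b^*$, and gives up in every interference state when $b\ge b^*$. If $a=0$, some policy follows this rule at every backlog and has excess cost bounded uniformly in $B$ and in small $h$.*

*Proof.* A backlog not covered by Theorem 3 satisfies
$$|b-b^*|\le D+K_0+K_0(C_b(1)+C_d)\theta^b/h .$$
Here $hb^*$ is a positive constant. For $b\le b^*/2$ and small $h$, the inequality bounds $\theta^b$ below, and hence bounds $b$ above. For $b>b^*/2$, the last term tends to zero uniformly. This proves the first claim.

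If $a=0$, the backlogs covered by Proposition 4 have $F(b)>0$ and already follow the rule. At the other uncovered backlogs, use $g_i(C_d)$ for every $d$. Each is occupied for at most $1/\eta$ slots in expectation, and each such slot misses the minimum in (1) by at most $M$. ∎

The scheme SLBPC2 of [1] chooses its direction from $f_b(i)$ at the current interference state. In state $i$ it therefore switches at $b_i^*=(\psi_i(C_d)-c_0)/h$. Whenever $b_i^*\ne b^*$, that criterion disagrees with the direction of $\sigma$ at order $1/h$ backlogs.

Replacing $f_b(i)$ by $F(b)$ corrects the criterion and requires no estimate of $P$. By the ergodic theorem, it is enough to keep one running average of $\psi_{i_t}(C_d)$ and one of the arrivals. The transition matrix can still affect the size of the optimal power changes.

## 6. Conclusions

When success probabilities are bounded away from 0 and 1, the choice between trying harder and giving up remains the structure of optimal control under fluctuating interference. Without arrivals, and with a margin against ties, no interference law can produce more than a bounded expected number of exceptions, and deadline-monotone policies lose only an additive constant. On channels with a unique stationary distribution, one average criterion gives the direction outside a transition range, also with Bernoulli arrivals of rate $a<r$.

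The constants in Theorem 1 are large, and we have not tried to optimize them. Theorem 2 has no dependence on $D$, but it describes the optimal trajectory and does not bound the excess cost of another policy. We leave open whether Theorem 1 holds with constants polynomial in $D$, and whether it extends to arrivals.
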